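# The Exact Order of Oracle Complexity in Stochastic Generalized Lipschitz Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization when the second moment of the stochastic subgradient is bounded by a concave function of the squared optimality gap. The known bounds on the number of queries needed for a given expected error differ by a logarithm of the initial gap. This gap can be exponentially large, so the bounds can be polynomially far apart. We determine the complexity up to universal constants, for every admissible growth function and every initial gap of at least twice the target accuracy. The lower bound covers all randomized methods, even those that observe exact function values. The matching method uses only stochastic subgradients. For $(M_0,M_1)$-Lipschitz problems with a solution within distance $R$, the complexity is $\Theta([RM_1]^3+[RM_0/\epsilon]^2)$ whenever $RM_1\ge2$ and $\epsilon\le M_0/M_1$.

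## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f\colon\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$. We write $F(x)=f(x)-f(x^*)$ for the optimality gap and $\nabla f(x)$ for a fixed selection of subgradients.

### 1.1 Generalized Lipschitz Functions

A query at $x$ returns a vector $\nabla_\xi f(x)$, computed from a fresh sample $\xi$. Following Grimmer (2017) and Kovalev and Malinovsky (2026), we assume that
$$\mathbb E\nabla_\xi f(x)=\nabla f(x),\qquad \mathbb E\|\nabla_\xi f(x)\|^2\le \ell^2(F(x)^2)\quad\text{for all }x\in\mathbb R^d,\tag{2}$$
where $\ell^2$ is positive, continuous, non-decreasing and concave on $\mathbb R_+$. Put
$$G(t)=\ell(t^2),\qquad \Phi(t)=\int_0^t\frac{\mathrm ds}{G(s)}.$$
Then $G$ is non-decreasing, $G(t)/t$ is non-increasing, and $\Phi$ is a bijection of $\mathbb R_+$. By Lemma 1 of Kovalev and Malinovsky (2026), the function $\Phi(F(\cdot))$ is $1$-Lipschitz.

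An *instance* is a function and an oracle satisfying (2), $\|x^*\|\le R$ and $F(0)\le\Delta$. Let $\mathsf N$ be the least $N$ such that, in every dimension, some randomized algorithm makes at most $N$ queries and returns $\hat x$ with $\mathbb EF(\hat x)\le\epsilon$ on every instance. The algorithm knows $\ell$, $R$, $\Delta$ and $\epsilon$. Throughout,
$$0<2\epsilon\le\Delta\le\Phi^{-1}(R).\tag{3}$$
The last inequality is no restriction, because $F(0)\le\Phi^{-1}(R)$ always holds. Our results are stated in terms of
$$R_\epsilon=R-\Phi(\epsilon),\qquad \kappa(t)=\frac{R_\epsilon G(t)}{t},\qquad \mathcal K=\max_{\epsilon\le t\le\Delta}\ \kappa(t)^2\ln\frac{et}{\epsilon}.\tag{4}$$

**Lemma 1.** *The function $a\mapsto R-\Phi(e^a)$ is concave, $\kappa$ is non-increasing, and $\kappa(\Delta)\ge1/2$. Moreover, $\ln(t/s)\le\kappa(s)$ whenever $\epsilon\le s\le t\le\Delta$.*

### 1.2 Summary of Contributions

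The best earlier bounds that we know under (2) are Theorems 1 and 3 of Kovalev and Malinovsky (2026). The proof of the first gives the lower bound $\lfloor R/\Phi(\epsilon)\rfloor^2$ for linear-span methods, using a noiseless oracle. The second gives the upper bound $O([RG(\epsilon)/\epsilon]^2\ln(\Delta/\epsilon))$ for clipped AdamW. We prove that
$$\boxed{\ \mathsf N=\Theta(\mathcal K)\ }$$
for every $\ell$ and all parameters satisfying (3). The contributions are as follows.

**(i)** In Section 2, we prove $\mathsf N\ge\mathcal K/2000$. The bound needs no span assumption and remains valid when function values are available.

**(ii)** In Section 3, we show how to reduce the gap by a factor $e^L$ at a cost that depends on $L$ only through $\ln^2L$. This is the main subroutine of the optimal method.

**(iii)** In Section 4, we give a method that uses $O(\mathcal K)$ queries. We also give an example in which both earlier bounds differ polynomially from $\mathsf N$.

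**Notation.** The norm is Euclidean, $B(x,r)$ is a closed ball, and $\operatorname{proj}_X$ is the projection onto $X$. The symbols $O$ and $\Theta$ hide universal constants only. We use the conventions $0/0=0$, $0^0=1$ and $\ln0=-\infty$. Every call of a subroutine uses fresh samples, so its guarantee holds conditionally on the past.

## 2 Lower Complexity Bounds

Our hard function is radial and has a small slope. Outside one sublevel set, the oracle uses its noise allowance to return zero as often as possible. Fix $s\in(0,\Delta)$ and define
$$\sigma=\frac{2s}{R-\Phi(s)},\qquad p=\min\Big\{1,\frac{\sigma^2}{G(s)^2}\Big\},\qquad \psi(t)=\int_0^t\frac{\mathrm dv}{\min\{\sigma,G(v)\}}.$$
Let $r=\min\{R,\psi(\Delta)\}$. For a unit vector $\omega$ and $\xi\sim\mathrm{Bernoulli}(p)$, set
$$f(x)=\psi^{-1}(\|x-r\omega\|),\qquad \nabla_\xi f(x)=\begin{cases}\nabla f(x),&f(x)\le s,\\ (\xi/p)\nabla f(x),&f(x)>s,\end{cases}\tag{5}$$
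with $\nabla f(r\omega)=0$.

**Lemma 2.** *Equation (5) defines an instance. For all $N\ge0$ and $\eta\in(0,1)$, there is a dimension in which every $N$-query algorithm satisfies*
$$\mathbb P(F(\hat x)>s)\ge(1-\eta)(1-p)^N$$
*for some $\omega$. This holds even if each query also returns $f(x)$.*

An expected error of $\epsilon$ requires this probability to be at most $\epsilon/s$. Optimizing over $s$ gives the lower bound.

**Theorem 1.** *Under (3), $\mathsf N\ge\mathcal K/2000$. The same bound holds for algorithms that also observe exact function values.*

We make two remarks. First, oracles that are rarely informative are a classical device (Nemirovski and Yudin, 1983). Lobanov et al. (2026) use one with gap-dependent noise for smooth problems. Here it is applied at a level $s$ that may be exponentially larger than $\epsilon$, which turns the logarithm of the initial gap into a necessary cost. Second, the construction uses the fact that (2) bounds only a second moment. We do not claim Theorem 1 under the stronger assumption of Kovalev (2026), where the gap-dependent part of the oracle is bounded almost surely.

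## 3 Fast Algorithm for Reducing a Large Gap

Halving the gap stage by stage leads to a cost of order $\sum_j\kappa(2^j\epsilon)^2$. This sum can exceed $\mathcal K$ by an unbounded factor, for example when $\kappa(t)^2$ decays like $1/\ln(et/\epsilon)$. To match Theorem 1, we therefore need to pass many levels without paying the full price for each.

Call a positive convex function $H$ on a Euclidean space *$M$-regular* if it has an unbiased subgradient oracle $g$ with $\mathbb E\|g(x)\|^2\le M^2H(x)^2$. Then $\ln H$ is $M$-Lipschitz, since it is locally Lipschitz and its gradient has norm at most $M$ almost everywhere. The inequalities $G(F)\le G(F+t)\le(F+t)G(t)/t$ show that
$$F+t\ \text{ is }\ (G(t)/t)\text{-regular for every }t>0.\tag{6}$$
Let $X$ be a compact convex set with a known diameter bound $D_X>0$, and write $H_X=\min_XH$. We use two basic procedures.

**Descend$(x,X,n,T)$.** Put $\theta=10^{-6}$, $n_0=\theta n/2$ and $x_0=z_1=x\in X$. For $k=1,\dots,n$, compute
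$$x_k=x_{k-1}+\frac{z_k-x_{k-1}}{n_0+k},\qquad z_{k+1}=\operatorname{proj}_X\Big(z_k-\frac{D_X\,g_k}{(2\sum_{i\le k}\|g_i\|^2)^{1/2}}\Big).$$
Here $g_k$ is the answer at $x_k$, replaced by $0$ if its norm exceeds $T$. Return $y=x_n$ and $S=(D_X/n)(\sum_k\|g_k\|^2)^{1/2}$.

**Diff$(x,y,n)$.** Query $n$ independent uniform points of the segment $[x,y]$. Let $Y_k$ be the inner product of the $k$-th answer with $x-y$. Return $\bar Y=\frac1n\sum_kY_k$ and $S'=\frac1n(\sum_kY_k^2)^{1/2}$.

The components of these procedures are known. Descend combines AdaGrad-Norm (Streeter and McMahan, 2010) with primal averaging (Nesterov and Shikhman, 2015; Cutkosky, 2019), as in the framework of Kovalev (2026). It truncates gradients in the manner of Nazin et al. (2019). Our proof of its moment bounds follows the AdamW analysis of Kovalev and Malinovsky (2026). Sampling on a segment to estimate a difference of values is used, for example, by Cutkosky et al. (2023).

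In the next two lemmas, $H$ is $M$-regular, $c=\theta/12$, $q\ge1$, and
$$n\ge C_0\,q\,(1+M^2D_X^2),\tag{7}$$
where $C_0$ is a sufficiently large universal constant.

**Lemma 3.** *Let $h\ge H(x)$, and let $E$ be the event that Descend returns $y$ with $H(y)>H_X+\theta h$.*

*(a) If $T=\infty$, then $\mathbb P(E\text{ and }S\le ch/\sqrt q)\le e^{-q}$.*

*(b) If $T=\infty$, then $\mathbb EH(y)^2\le4h^2$, $\mathbb ES^2\le h^2$ and $\mathbb P(E)\le0.1$.*

*(c) If $T=cnh/(2qD_X)$, then $\mathbb P(E)\le2e^{-q}$.*

**Lemma 4.** *Let $x,y\in X$ and $h\ge\max\{H(x),H(y)\}$. Then $\mathbb E\bar Y=H(x)-H(y)$, $\operatorname{Var}\bar Y\le\mathbb ES'^2\le\theta^2h^2/10$, and*
$$\mathbb P\big(\bar Y\le H(x)-H(y)-\theta h\ \text{ and }\ S'\le ch/\sqrt q\big)\le e^{-q}.$$

Together they give two procedures with small relative error that need no knowledge of the size of $H$.

**Lemma 5.** *Let $H$ be $M$-regular with $M$ known, and let $x,x'\in X$ and $q\ge1$. There are procedures Gap and Improve that always make $O(q(1+M^2D_X^2))$ queries and have the following properties.*

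*(a) With probability at least $1-e^{-q}$, $\mathrm{Gap}(x,X,q)$ is within $3\theta H(x)$ of $H(x)-H_X$.*

*(b) $\mathrm{Improve}(x,x',X,q)$ returns $y\in X$. With probability at least $1-e^{-q}$,*
$$H(y)\le H_X+0.01\min\{H(x),H(x')\}.$$

We now return to problem (1). Suppose we are given a compact convex set $Q$ of diameter at most $D$, a point $x\in Q$, and numbers $t>0$ and $L\ge2$ such that
$$\min_QF\le t,\qquad F(x)\le e^Lt.\tag{8}$$
Put $\lambda=\max\{1,DG(t)/t\}$. By (6), $F\le2te^\lambda\le te^{2\lambda}$ on $Q$. We therefore replace $L$ by $\min\{L,2\lambda\}$. Add one variable and define
$$H(z,s)=f(z)-\min_Qf+2t+te^{L(1-s/D)}.$$
Since $f-\min_Qf+2t\ge F+t$ and $L\le2\lambda$, this function is $M$-regular with $M=2\lambda/D$. One query to $f$ simulates one query to $H$. Let
$$\tilde Q=Q\times[0,D],\qquad o=(x,0),\qquad X_\rho=\tilde Q\cap B(o,\sqrt\rho),\qquad V(\rho)=\min_{X_\rho}H.$$
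Note that $X_{2D^2}=\tilde Q$ and $V(2D^2)=3t$. The algorithm follows the minimizers on $X_\rho$ as $\rho$ grows. Its key property is that wherever $V$ falls quickly, all relevant points lie in a small set, on which Improve is cheap.

**Lemma 6.** *Assume (8), and let $0\le a\le b$.*

*(a) If $V(b)\le V(a)/2$, then $\{v\in X_b:H(v)\le2V(a)\}$ has diameter at most $4\sqrt{b-a}$.*

*(b) If $b-a\le D^2/L^2$, then $V(a)\le9V(b)$.*

We do not know where $V$ falls quickly, so Algorithm 1 treats all dyadic subintervals.

**Algorithm 1: Track$(v,a,b)$**, where $v\in X_a$.

1. If $b-a\le D^2/L^2$, return $v$.
2. For each half $[a',b']$ of $[a,b]$, starting with the left one:
   - Set $v'=\mathrm{Track}(v,a',b')$ and $X=X_{b'}\cap B(v,4\sqrt{b-a})$, with $D_X=8\sqrt{b-a}$.
   - If $v'\notin X$, set $v'=v$.
   - Set $v=\mathrm{Improve}(v,v',X,10+\ln(8L^2))$.
3. Return $v$.

**Lemma 7.** *Let $0\le a\le b\le2D^2$. Track always returns a point $v'\in X_b$ after $O(M^2(b-a)\ln^2L)$ queries. With probability at least $1-e^{-10}$, all its calls of Improve succeed. In that case, if (8) holds and the input satisfies $H(v)\le2V(a)$, then $\min\{H(v),H(v')\}\le18V(b)$.*

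Independent repetitions would multiply the factor $\ln^2L$ by the confidence parameter. We need these costs to add instead. Algorithm 2 achieves this by storing checkpoints and backtracking. Its direct calls of Gap and Improve use the diameter bound $2D$.

**Algorithm 2: Sweep$(x,t,L,q)$**, on the set $Q$.

1. Set $m=\lceil\ln^2L\rceil$, $\bar q=q+m$ and $I=m+\lceil\log_2\bar q\rceil$. For $i\ge0$, put $\rho_i=2D^2\min\{i/m,1\}$ and $w_i=2^{\max\{i-m,0\}}$.
2. Start a stack with the single entry $v_0=o$, and set $W=0$.
3. While $W<20\bar q$, let $v_i$ be the top entry and perform the following step:
   - Increase $W$ by $w_i$.
   - Compute $\Gamma_1=\mathrm{Gap}(v_i,X_{\rho_i},10w_i)$ and $\Gamma_2=\mathrm{Gap}(v_i,\tilde Q,10w_i)+3t$.
   - If $i>0$ and $\Gamma_1>\frac23\Gamma_2$, pop $v_i$.
   - Otherwise, if $i=I$, return the first $d$ coordinates of $v_i$.
   - Otherwise, set $v=\mathrm{Improve}(v_i,v_i,X_{\rho_i},10w_i)$ and $v'=\mathrm{Track}(v,\rho_i,\rho_{i+1})$, and push $v_{i+1}=\mathrm{Improve}(v,v',X_{\rho_{i+1}},10w_i)$.
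4. Return $x$.

**Theorem 2.** *For $q\ge1$, Sweep always returns a point $y\in Q$ after $O(\lambda^2(q+\ln^2L))$ queries. If (8) holds, then $\mathbb P(F(y)>12t)\le e^{-q}$.*

The projection inequality behind Lemma 6(a) is familiar from level methods (Ben-Tal and Nemirovski, 2005). The backtracking idea comes from computation with noisy comparisons (Feige et al., 1994). We do not claim that the term $\ln^2L$ is necessary. It disappears from our final bound.

## 4 Optimal Algorithm for Stochastic Problems

Theorem 2 controls the probability of exceeding one level. A bound on the expected error must control all levels with a single budget. We obtain it by repeatedly estimating the current level and calling Sweep with parameters suited to that estimate.

Put $\nu=512$. Fix a universal constant $j_0\ge5$ such that $\sqrt{2\nu j}\,e^{-j/2}\le c$ for all $j\ge j_0$, and set
$$u_0=64j_0,\qquad \epsilon_0=\tfrac12e^{-u_0}\epsilon,\qquad Q=B(0,R-\Phi(\epsilon_0)),\qquad D=2(R-\Phi(\epsilon_0)).$$
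The point $x^*$ is within distance $\Phi(\epsilon_0)$ of $Q$, so $\min_QF\le\epsilon_0$. The *level* of a point is $J(x)=\ln(F(x)/\epsilon_0)$. For real $j\ge0$, define
$$t_j=\epsilon_0e^j,\qquad \lambda_j=\max\{1,DG(t_j)/t_j\},\qquad \Lambda=\ln(\Delta/\epsilon_0),\qquad K=\max_{0\le j\le\Lambda}(1+j)\lambda_j^2.$$

**Level$(x,\beta)$.** Put $n=\lceil4C_0\nu\beta K\rceil$. One trial computes
$$(y,S)=\mathrm{Descend}(x,Q,n,\infty),\qquad(\bar Y,S')=\mathrm{Diff}(x,y,n),\qquad U=\max\{\bar Y,S,S'\},$$
using the oracle of $f$. Perform $\nu$ trials and return the smallest value of $\ln(U/\epsilon_0)$.

All the functions $F+t$ have the same oracle. Hence one run of Level can be analyzed at every scale, and its confidence improves with the scale.

**Lemma 8.** *Let $x\in Q$, $\beta\in(0,1]$, $j\in[j_0,\Lambda]$ and $\beta j\ge1$.*

*(a) If $J(x)\ge j$, then $\mathbb P(\mathrm{Level}(x,\beta)\le j/2)\le e^{-\nu\beta j}$.*

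*(b) If $J(x)\le j$, then $\mathbb P(\mathrm{Level}(x,\beta)>2j)\le e^{-\nu\beta j}$.*

A failed subroutine can produce a gap far larger than $\Delta$. The following final check limits the effect of such points on the expectation.

**Guard$(x)$.** Put $n=\lceil1024\lambda_\Lambda^2\rceil$. For $k=1,\dots,n$, let $g_k$ be the answer at an independent uniform point of the segment $[\frac{k-1}nx,\frac knx]$. Set $Z_k=\frac1n\sum_{i\le k}\langle g_i,x\rangle$. If $\max_k|Z_k|\le\Delta e^\Lambda$, accept and return $x$. Otherwise return $0$.

**Algorithm 3: Optimal method.**

1. Set $x=0$.
2. For $r=\lfloor\log_4(\Lambda/u_0)\rfloor,\dots,1,0$, perform round $r$:
   - Set $\beta=2^{-r}$ and $a=\min\{\Lambda,\max\{4^ru_0,\mathrm{Level}(x,\beta)\}\}$.
   - Set $x'=x$ if $a<\Lambda/2$, and $x'=0$ otherwise.
   - Set $y=\mathrm{Sweep}(x',t_{a/64},2a,16\beta a)$.
   - If $\mathrm{Level}(y,\beta)\le a/16$, set $x=y$.
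3. Return $\hat x=\mathrm{Guard}(x)$.

Round $r$ costs $O(2^{-r}K)$ queries. The next lemma shows that it divides an upper bound on the level by four.

**Lemma 9.** *Let $4^ru_0\le u\le\Lambda$. Suppose that $\min\{J(x),\Lambda\}\le4u$ before round $r$. Then $J(x)\le u$ after this round, with probability at least $1-5\exp(-8\cdot2^{-r}u)$.*

**Lemma 10.** *Let $x\in Q$. If $F(x)\le\Delta$, then Guard rejects with probability at most $4e^{-2\Lambda}$. In all cases, $F(x)^2\,\mathbb P(\text{Guard accepts})\le256\Delta^2e^{2\Lambda}$.*

We can now state the main result.

**Theorem 3.** *Under (3), Algorithm 3 always makes $O(\mathcal K)$ queries, and $\mathbb EF(\hat x)^2\le\epsilon^2$ on every instance. Consequently,*
$$\mathsf N=\Theta\left(\max_{\epsilon\le t\le\Delta}\ \frac{(R-\Phi(\epsilon))^2\,\ell^2(t^2)}{t^2}\,\ln\frac{et}\epsilon\right),$$
*whether or not exact function values are available.*

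**Corollary 1.** *Let $\ell^2(s)=M_0^2+M_1^2s$ with $M_0,M_1>0$. Under (3),*
$$\mathsf N=\Theta\big([R_\epsilon M_0/\epsilon]^2+[R_\epsilon M_1]^2\ln(e\Delta/\epsilon)\big).$$
*Suppose also that $RM_1\ge2$, $\epsilon\le M_0/M_1$, and the initial gap is unrestricted, that is, $\Delta=\Phi^{-1}(R)$. Then*
$$\mathsf N=\Theta\big([RM_1]^3+[RM_0/\epsilon]^2\big).$$

For a comparison, let $\mu=RM_1$ be large and take $\epsilon=\mu^{-1/4}M_0/M_1$ in the last case. The lower and upper bounds of Kovalev and Malinovsky (2026) have orders $\mu^{5/2}$ and $\mu^{7/2}$, while the complexity has order $\mu^3$. At $\epsilon=M_0/M_1$, Corollary 1 shows that their bound for clipped AdamW is optimal, including its logarithm.

Rudomanov et al. (2026) also point out that this logarithm can be polynomially large. They obtain tight high-probability bounds for $(L_0,L_1)$-smooth functions with a uniform bound on the noise level. Their results do not cover non-smooth functions or noise that grows with the gap.

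Algorithm 3 is designed to identify the complexity. Its constants are large, and it is much more involved than AdamW.

## References

- Ben-Tal, A. and Nemirovski, A. (2005). Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 102.
- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18.
- Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.
- Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23.
- Grimmer, B. (2017). Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. arXiv:1712.04104.
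- Kovalev, D. (2026). Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522.
- Kovalev, D. and Malinovsky, G. (2026). Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318.
- Lobanov, A., Dvinskikh, D., and Gasnikov, A. (2026). Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415.
- Nazin, A., Nemirovsky, A., Tsybakov, A., and Juditsky, A. (2019). Algorithms of robust stochastic optimization based on mirror descent method. *Automation and Remote Control*, 80.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. and Shikhman, V. (2015). Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165.
- Rudomanov, M., Fomin, I., Gasnikov, A., and Stonyakin, F. (2026). Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111.
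- Streeter, M. and McMahan, H. B. (2010). Less regret via online conditioning. arXiv:1002.4862.

## A Proofs

### A.1 Proof of Lemma 1

The derivative of $a\mapsto\Phi(e^a)$ is $e^a/G(e^a)$. Thus the first two claims follow from the monotonicity of $G(t)/t$. By (3),
$$R_\epsilon\ge\Phi(\Delta)-\Phi(\epsilon)\ge\frac{\Delta}{2G(\Delta)},$$
which gives $\kappa(\Delta)\ge1/2$. Finally,
$$R_\epsilon\ge\Phi(t)-\Phi(s)=\int_s^t\frac{R_\epsilon\,\mathrm dv}{v\kappa(v)}\ge\frac{R_\epsilon\ln(t/s)}{\kappa(s)}.\qquad\square$$

### A.2 Proof of Lemma 2

The function $\varphi=\psi^{-1}$ satisfies $\varphi'=\min\{\sigma,G(\varphi)\}$, so it is increasing and convex. Hence $f$ is convex, $F=f$, and $\|\nabla f\|\le\min\{\sigma,G(F)\}$. Also $\|x^*\|=r\le R$ and $F(0)=\varphi(r)\le\Delta$. The oracle is unbiased. It is exact unless $p<1$ and $F(x)>s$, in which case its second moment is at most $\sigma^2/p=G(s)^2\le G(F(x))^2$. So (5) is an instance.

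The sublevel set $\{F\le s\}$ is $B(r\omega,r_0)$ with $r_0=\psi(s)$. We have $r_0\le s/\sigma+\Phi(s)<R$ and $r_0<\psi(\Delta)$. Therefore $r_0<r$.

Let $d>N+1$ and draw $\omega$ uniformly from the unit sphere. Fix the internal randomness of the algorithm, which we may assume makes exactly $N$ queries. Consider a fictitious run in which each query $x$ is answered with the zero vector and the exact value $f(x)$. This answer depends on $\omega$ only through $\langle x,\omega\rangle$.

Apply Gram–Schmidt to the $N$ queries and the output, inserting a new orthogonal unit vector by a fixed rule whenever a point lies in the preceding span. This produces orthonormal vectors $b_1,\dots,b_{N+1}$. Each $b_k$ is determined by the numbers $\langle b_i,\omega\rangle$ with $i<k$. Given these numbers, the remaining component of $\omega$ is uniform on a sphere in the orthogonal complement of $b_1,\dots,b_{k-1}$, by induction and rotational invariance. Thus $(\langle b_k,\omega\rangle)_{k\le N+1}$ has the law of the first $N+1$ coordinates of $\omega$. In particular, $P=\sum_k\langle b_k,\omega\rangle^2$ has mean $(N+1)/d$.

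All queries and the output are at distance at least $r\sqrt{1-P}$ from $r\omega$. By Markov's inequality, they all have $F>s$, except with probability at most
$$\frac{N+1}{d\,(1-r_0^2/r^2)}.$$
This is at most $\eta$ for large $d$.

The event $\xi_1=\dots=\xi_N=0$ is independent of the fictitious run and has probability $(1-p)^N$. When both events occur, the real and fictitious runs coincide. Averaging over the internal randomness and then fixing a suitable $\omega$ proves the claim. $\square$

### A.3 Proof of Theorem 1

Suppose that $N$ queries suffice in every dimension. Fix $t\in[2\epsilon,\Delta]$ and take $s=\sqrt{\epsilon t}$. Letting $\eta\to0$ in Lemma 2 gives $\epsilon\ge s(1-p)^N$. In particular, $N\ge1$. Concavity in Lemma 1 and $\Phi(t)\le R$ give $R-\Phi(s)\ge R_\epsilon/2$. Hence $p\le16/\kappa(s)^2$.

If $\kappa(s)\ge6$, then $p\le1/2$ and $1-p\ge e^{-2p}$. It follows that
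$$N\ge\frac{\kappa(s)^2}{32}\ln\frac s\epsilon\ge\frac{\kappa(t)^2}{64}\ln\frac t\epsilon\ge\frac{\kappa(t)^2}{192}\ln\frac{et}\epsilon.$$
If $\kappa(s)<6$, Lemma 1 gives $\ln(t/\epsilon)=2\ln(t/s)\le12$. Then $\kappa(t)^2\ln(et/\epsilon)\le36\cdot13\le468N$.

For the remaining values $t\in[\epsilon,2\epsilon]$, we have $\kappa(t)\le2\kappa(2\epsilon)$. Therefore $\mathcal K\le4\cdot468N\le2000N$. $\square$

### A.4 Proof of Lemma 3

We first record a self-normalized inequality of the type studied by Bercu and Touati (2008). Let $Y_k$ be adapted, with conditional means $\mu_k$ and conditional second moments at most $v$. Then, for $a,b>0$,
$$\mathbb P\Big(\sum_{k\le n}(\mu_k-Y_k)\ge a,\ \ \sum_{k\le n}Y_k^2\le b\Big)\le\exp\Big(-\frac{a^2}{2(b+nv)}\Big).\tag{9}$$
Indeed, $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. Taking $z=-\eta Y_k$ and conditioning successively gives
$$\mathbb E\exp\sum_{k\le n}\Big[\eta(\mu_k-Y_k)-\frac{\eta^2}2(Y_k^2+v)\Big]\le1.$$
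Markov's inequality with $\eta=a/(b+nv)$ yields (9).

Next, $z_k-x_k=(n_0+k-1)(x_k-x_{k-1})$. For $u\in X$, convexity therefore gives
$$\langle\nabla H(x_k),z_k-u\rangle\ge(n_0+k)[H(x_k)-H(u)]-(n_0+k-1)[H(x_{k-1})-H(u)].$$
Write $\Sigma_k=\sum_{i\le k}\|g_i\|^2$. The standard regret bound for AdaGrad-Norm states that $\sum_{i\le k}\langle g_i,z_i-u\rangle\le D_X\sqrt{2\Sigma_k}$ for every sequence of vectors $g_i$. Summing the last display, we obtain
$$(n_0+k)[H(x_k)-H(u)]\le n_0[H(x)-H(u)]+D_X\sqrt{2\Sigma_k}+\sum_{i\le k}\langle\nabla H(x_i)-g_i,z_i-u\rangle.\tag{10}$$

**Parts (a) and (c).** Let $u$ minimize $H$ on $X$. Let $\tau$ be the first $k\le n$ with $H(x_k)>2h$, and let $\tau=n$ if there is none. The event $\{k\le\tau\}$ and the points $x_k,z_k$ are determined before the $k$-th answer. Since $\|x_k-x_{k-1}\|\le D_X/n_0$ and $MD_X/n_0\le\ln2$ by (7), we have $H(x_k)\le4h$ for $k\le\tau$.

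Put
$$Y_k=\mathbf 1_{k\le\tau}\langle g_k,z_k-u\rangle,\qquad Z=\sum_{k\le n}(\mu_k-Y_k),\qquad S_\tau=\frac{D_X\sqrt{\Sigma_\tau}}n.$$
Then $\sum_kY_k^2\le n^2S_\tau^2$, and (9) applies with $v=16M^2D_X^2h^2$. By (7), $16M^2D_X^2/n\le c^2/q$. Hence
$$\mathbb P\Big(Z\ge\frac{\theta nh}6,\ S_\tau\le\frac{ch}{\sqrt q}\Big)\le\exp\Big(-\frac{\theta^2q}{144c^2}\Big)=e^{-q}.\tag{11}$$
For $k\le\tau$, truncation changes the conditional mean of the answer by at most $16M^2h^2/T$ in norm. Thus the last sum in (10), at $k=\tau$, is at most
$$Z+16nD_XM^2h^2/T\le Z+\theta nh/6,$$
for either choice of $T$.

Suppose that $S_\tau\le ch/\sqrt q$ and $Z<\theta nh/6$. Then $D_X\sqrt{2\Sigma_\tau}\le\theta nh/6$ as well, and (10) gives
$$H(x_\tau)-H_X\le\frac{n_0}{n_0+\tau}(2h-H_X).$$
So $H(x_\tau)\le2h$. This forces $\tau=n$, and then $H(y)-H_X\le2n_0h/n=\theta h$. By (11), we conclude that $\mathbb P(E,\ S_\tau\le ch/\sqrt q)\le e^{-q}$. Part (a) follows from $S_\tau\le S$.

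For (c), the variables $A_k=\mathbf 1_{k\le\tau}\|g_k\|^2/T^2$ lie in $[0,1]$. Since $e^z\le1+2z$ on this interval, the conditional mean of $e^{A_k}$ is at most $\exp(32M^2h^2/T^2)$. With probability at least $1-e^{-q}$, we therefore have $\Sigma_\tau\le qT^2+32nM^2h^2$. In that case
$$S_\tau^2\le\frac{c^2h^2}{4q}+\frac{32M^2D_X^2h^2}n\le\frac{c^2h^2}q,$$
which proves (c).

**Part (b).** Let $h_*^2=\max_k\mathbb EH(x_k)^2$, which is finite because $X$ is compact. Take $u=x$ in (10). The last sum is now a martingale. Minkowski's inequality and (7) give
$$h_*\le h+(\sqrt2+1)MD_X\sqrt n\,h_*/n_0\le h+h_*/2.$$
Hence $h_*\le2h$ and $\mathbb ES^2\le4M^2D_X^2h^2/n\le h^2$. After enlarging $C_0$, we may use (a) with $q=3$. Markov's inequality then gives
$$\mathbb P(E)\le e^{-3}+\frac{12M^2D_X^2}{c^2n}\le0.1.\qquad\square$$

### A.5 Proof of Lemma 4

The restriction of $H$ to the segment is absolutely continuous. Almost everywhere, its derivative is given by any subgradient of $H$. Hence $\mathbb EY_k=H(x)-H(y)$. Convexity gives $H\le h$ on the segment, so $\mathbb EY_k^2\le M^2D_X^2h^2$. The moment bounds follow from independence and (7). For the tail bound, apply (9) with $a=\theta nh$, $b=c^2n^2h^2/q$ and $v=M^2D_X^2h^2\le b/n$. $\square$

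### A.6 Proof of Lemma 5

We use the median trick. If an estimate lies in an interval with probability at least $0.8$, then the median of $O(q)$ independent copies lies there with probability at least $1-e^{-q}$.

**Gap.** Take $n=\lceil C_0(1+M^2D_X^2)\rceil$. Run Descend from $x$ with $T=\infty$, and apply Diff to $x$ and the output $y$. By Lemma 3(b), Lemma 4 and Chebyshev's inequality, with probability at least $0.8$,
$$0\le H(y)-H_X\le\theta H(x),\qquad|\bar Y-H(x)+H(y)|\le\theta(1+\theta)H(x).$$
Gap returns the median of $O(q)$ such values $\bar Y$.

**A comparison.** For $a,b\in X$, the median of $O(q)$ runs of Diff estimates $H(a)-H(b)$ within $\theta\max\{H(a),H(b)\}$, except with probability $e^{-q}$. Select $b$ if the estimate is positive, and $a$ otherwise. When the estimate is accurate, the selected point has value at most $(1+2\theta)\min\{H(a),H(b)\}$.

**Improve.** Use the confidence parameter $q+2$ in each of the following operations.

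1. Compare $x$ and $x'$, and call the selected point $z$.
2. Set $h=2000\,\mathrm{Gap}(z,X,q+2)$.
3. If $h\le0$, set $z'=z$. Otherwise obtain $z'$ by running Descend from $z$, with the least $n$ allowed by (7) and with $T$ as in Lemma 3(c).
4. Compare $z$ and $z'$, and return the selected point $y$.

Suppose that Gap succeeds. If $H(z)-H_X\ge0.001H(z)$, then $H(z)\le h\le4000H(z)$. Lemma 3(c) then gives $H(z')\le H_X+0.004H(z)$, except with probability $2e^{-q-2}$. Otherwise $z$ itself satisfies this bound. Thus, except with total probability $5e^{-q-2}\le e^{-q}$,
$$H(y)\le H_X+(0.004+2\theta)H(z)\le H_X+0.01\min\{H(x),H(x')\}.\qquad\square$$

### A.7 Proof of Lemma 6

The function $V$ is non-increasing. It is also convex, because $H$ and $\|\cdot-o\|^2$ are convex.

**(a)** Since $V>0$, we have $a<b$. Let $\pi$ be the projection of $o$ onto $C=\{v\in\tilde Q:H(v)\le2V(a)\}$, and put $\rho=\|\pi-o\|^2\le a$. Convexity of $V$ gives
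$$2V(a)\ge V(\rho)\ge V(a)+\frac{a-\rho}{b-a}[V(a)-V(b)]\ge V(a)\Big(1+\frac{a-\rho}{2(b-a)}\Big).$$
Hence $a-\rho\le2(b-a)$. For $v\in C\cap X_b$, the projection inequality yields
$$\|v-\pi\|^2\le\|v-o\|^2-\|\pi-o\|^2\le b-\rho\le3(b-a).$$
The diameter is therefore at most $2\sqrt{3(b-a)}\le4\sqrt{b-a}$.

**(b)** Let $(z,s)$ minimize $H$ on $X_b$. If $s\ge D/L$, then $(s-D/L)^2\le s^2-D^2/L^2$. So $(z,s-D/L)\in X_a$, and $V(a)\le eV(b)$. If $s<D/L$, then $V(b)\ge te^{L-1}$. By (8),
$$V(a)\le H(o)\le2t+2te^L\le3te^L\le3eV(b)\le9V(b).\qquad\square$$

### A.8 Proof of Lemma 7

By induction, the output always lies in $X_b$. A non-leaf interval of length $l$ has $M^2l\ge4\lambda^2/L^2\ge1$. Its two calls of Improve thus cost $O(M^2l\ln L)$ queries. The recursion has depth $O(\ln L)$, and the lengths at each depth sum to $b-a$. This gives the query bound. There are fewer than $4L^2$ non-leaf intervals, so a union bound gives the probability estimate.

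Assume that all calls succeed. We prove the last claim by induction from the leaves. If $[a,b]$ is a leaf, Lemma 6(b) gives $H(v)\le18V(b)$. If $V(b)>V(a)/2$, then $H(v)\le4V(b)$. In both cases the input already satisfies the claim.

In the remaining case, $C=\{z\in X_b:H(z)\le2V(a)\}$ has diameter at most $4\sqrt{b-a}$. Suppose that the processing of a half $[a',b']$ starts with $H(v)\le2V(a')$. Then $v\in C$, so $C\cap X_{b'}\subset X$. In particular, $X$ contains a minimizer of $H$ on $X_{b'}$, and $H_X=V(b')$.

By induction, the recursive output satisfies $\min\{H(v),H(v')\}\le18V(b')$. If $H(v')<H(v)$, then $v'\in C\cap X_{b'}$, so it is not discarded. Improve therefore returns a point of value at most $1.18V(b')\le2V(b')$. Applying this to the two halves in turn shows that the final output has value at most $2V(b)$. $\square$

### A.9 Proof of Theorem 2

Call $w_i$ the *weight* of a step with top entry $v_i$. For $i<m$, we have $w_i=1$, and Track costs $O(M^2D^2\ln^2L/m)=O(\lambda^2)$. For $i\ge m$, Track returns its input without any query. Thus each step costs $O(\lambda^2w_i)$. Since $\bar q\le w_I<2\bar q$, the total weight is at most $22\bar q$. This proves the query bound, without using (8).

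Now assume (8). Call a step *faulty* if any call of Gap or Improve within it fails. Its conditional probability of being faulty is at most $5e^{-10w_i}\le e^{-8w_i}$. Call an entry $v_i$ *good* if $H(v_i)\le2V(\rho_i)$. The entry $v_0$ is good.

In a non-faulty step, $\Gamma_1$ and $\Gamma_2$ estimate $H(v_i)-V(\rho_i)$ and $H(v_i)$, respectively, within $3\theta H(v_i)$. Hence a good entry is not popped, and an entry with $H(v_i)>4V(\rho_i)$ is popped. If the step pushes an entry, the first call of Improve gives $H(v)\le1.04V(\rho_i)$. Lemmas 7 and 5 then give $H(v_{i+1})\le1.18V(\rho_{i+1})$, so the new entry is good.

Define $\Psi$ by summing over the stack entries other than $v_0$, counting $+w_j$ for a good entry $v_j$ and $-w_j$ otherwise. A non-faulty step that does not return increases $\Psi$ by at least its weight. A faulty step decreases $\Psi$ by at most twice its weight. Let $W_{\mathrm f}$ be the total weight of the faulty steps. As long as no step has returned,
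$$W-3W_{\mathrm f}\le\Psi\le m+2w_I\le5\bar q.$$
If the algorithm reaches line 4, then $W\ge20\bar q$. In that case $W_{\mathrm f}\ge W/4$, and so $8W_{\mathrm f}-W\ge20\bar q$.

The process $\exp(8W_{\mathrm f}-W)$ is a supermartingale. Indeed, a step of weight $w\ge1$ multiplies it by a factor of conditional mean at most $e^{-w}(1+e^{8w}e^{-8w})\le1$. The number of steps is bounded, so line 4 is reached with probability at most $e^{-20\bar q}$.

At most $20$ steps have $i=I$, and each is faulty with conditional probability at most $e^{-8\bar q}$. A non-faulty returning step gives $F(y)\le H(v_I)\le4V(2D^2)=12t$. The total failure probability is at most $e^{-20\bar q}+20e^{-8\bar q}\le e^{-q}$. $\square$

### A.10 Proof of Lemma 8

We analyze a trial with $H=F+t_j$, $M=G(t_j)/t_j$, $h=H(x)$ and $q=2\nu\beta j$. Condition (7) holds because $1+M^2D^2\le2\lambda_j^2\le2K/j$.

**(a)** Here $h\ge2t_j$, so $H_Q\le t_j+\epsilon_0\le0.6h$. The choice of $j_0$ gives $t_{j/2}\le ch/\sqrt q$. On the event $U\le t_{j/2}$, each of $S$, $S'$ and $\bar Y$ is therefore at most $ch/\sqrt q$.

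By Lemma 3(a), the part of this event on which $H(y)>(0.6+\theta)h$ has probability at most $e^{-q}$. On the other part, $H(y)\le h$ and
$$\bar Y\le ch\le H(x)-H(y)-\theta h.$$
By Lemma 4, applied conditionally on $y$, this part also has probability at most $e^{-q}$. A union bound over the trials gives $2\nu e^{-2\nu\beta j}\le e^{-\nu\beta j}$.

**(b)** Here $h\le2t_j$. Put $\bar h=\max\{H(x),H(y)\}$. Lemma 3(b) gives $\mathbb E\bar h^2\le5h^2$ and $\mathbb ES^2\le h^2$. Lemma 4 gives $\mathbb E[\bar Y^2+S'^2\mid y]\le3\bar h^2$. Hence $\mathbb EU^2\le16h^2\le64t_j^2$, and
$$\mathbb P(U>t_{2j})\le64e^{-2j}\le e^{-j}.$$
All $\nu$ independent trials exceed $t_{2j}$ with probability at most $e^{-\nu j}\le e^{-\nu\beta j}$. $\square$

### A.11 Proof of Lemma 9

We apply Lemma 8 only with $j\in[u/64,\Lambda]$. Such $j$ satisfy $j\ge j_0$ and $\beta j\ge1$, and each application fails with probability at most $e^{-8\beta u}$. Each of the five statements below excludes an event of at most this probability, given the preceding ones.

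1. We have $a\le8u$. This is clear if $\Lambda\le4u$. Otherwise $J(x)\le4u$, and we use Lemma 8(b) with $j=4u$.
2. If $J(y)>u$, then $y$ is rejected. Indeed, Lemma 8(a) with $j=u$ gives $\mathrm{Level}(y,\beta)>u/2\ge a/16$.

These statements settle the case in which the round starts with $J(x)\le u$. Suppose that $J(x)>u$, and put $j_x=\min\{J(x),\Lambda\}\ge u$.

3. By Lemma 8(a) with $j=j_x$, we have $a\ge j_x/2\ge u/2$. This implies $J(x')\le2a$. Indeed, if $a\ge\Lambda/2$, then $J(x')=J(0)\le\Lambda\le2a$. Otherwise $j_x\le2a<\Lambda$, so $J(x')=J(x)=j_x$.
4. Condition (8) now holds for the call of Sweep. By Theorem 2, except with probability $e^{-16\beta a}\le e^{-8\beta u}$, we have $J(y)\le a/64+\ln12\le a/32$.
5. By Lemma 8(b) with $j=a/32$, the point $y$ is accepted.

The new point then has level at most $a/32\le u$. $\square$

### A.12 Proof of Lemma 10

Put $H=F+\Delta$, $h_k=H(kx/n)$ and $T=\Delta e^\Lambda\ge2\Delta$. The sequence $Z_k$ has independent increments, and $\mathbb EZ_k=h_k-h_0$, as in Lemma 4. By (6) and convexity, the $k$-th increment has variance at most $\lambda_\Lambda^2\max\{h_{k-1},h_k\}^2/n^2$. Also $h_k\le e^{\lambda_\Lambda/n}h_{k-1}\le2h_{k-1}$.

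If $F(x)\le\Delta$, then $\Delta\le h_k\le2\Delta$ for all $k$. Hence $|\mathbb EZ_k|\le T/2$ and $\operatorname{Var}Z_n\le\Delta^2$. Kolmogorov's maximal inequality bounds the rejection probability by $4\Delta^2/T^2=4e^{-2\Lambda}$.

The second claim is immediate if $H(x)<16T$. Otherwise choose an integer $m\ge1$ with $4^{m+1}T\le H(x)<4^{m+2}T$. For $i=1,\dots,m+1$, let $k_i$ be the first index with $h_{k_i}\ge4^iT$. Since $h_0\le T$, we have $h_{k_i}\le2\cdot4^iT$. These deterministic indices are therefore strictly increasing.

For $i\le m$, the increment $Z_{k_{i+1}}-Z_{k_i}$ has mean at least $2\cdot4^iT$. Its variance is at most
$$\lambda_\Lambda^2(8\cdot4^iT)^2/n\le(4^iT)^2/16.$$
Acceptance requires this increment to be at most $2T$, which has probability at most $1/16$ by Chebyshev's inequality. The $m$ increments are independent. Thus
$$F(x)^2\,\mathbb P(\text{Guard accepts})\le16^{m+2}T^2\cdot16^{-m}=256T^2.\qquad\square$$

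### A.13 Proof of Theorem 3

**Number of queries.** In round $r$, we have $K\ge\Lambda\ge a\ge4^r$. Hence $\beta K\ge1$, and the two calls of Level cost $O(\beta K)$. Moreover, $\lambda_{a/64}^2\le64K/a$ and $\ln^2(2a)=O(\sqrt a)=O(\beta a)$. By Theorem 2, Sweep also costs $O(\beta K)$ on every run. The values $\beta=2^{-r}$ sum to at most $2$, and Guard costs $O(K)$. The total is $O(K)$.

We next compare $K$ with $\mathcal K$. The ratio $A=\epsilon/\epsilon_0$ is a universal constant. Concavity in Lemma 1, applied between $\ln\epsilon_0$ and $\ln(2\epsilon)$, and the inequality $\Phi(2\epsilon)\le R$ give
$$D\le2(1+\log_2A)R_\epsilon.$$
For $j\in[0,\Lambda]$, put $t=\max\{t_j,\epsilon\}\in[\epsilon,\Delta]$. Then
$$\frac{G(t_j)}{t_j}\le A\,\frac{G(t)}t,\qquad 1+j\le(1+\ln A)\ln\frac{et}\epsilon,\qquad 1\le2\kappa(t).$$
Hence $(1+j)\lambda_j^2=O(\kappa(t)^2\ln(et/\epsilon))$, and $K=O(\mathcal K)$.

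**Error.** Let $x$ be the input to Guard. Fix $u\in[u_0,\Lambda]$ and put $r_1=\lfloor\log_4(\Lambda/u)\rfloor$. Apply Lemma 9 in rounds $r=r_1,\dots,0$, with $4^ru$ in place of $u$. In round $r_1$, its hypothesis holds automatically, because $\Lambda<4^{r_1+1}u$. In each later round, it follows from the conclusion for the preceding round. Therefore
$$\mathbb P(J(x)>u)\le\sum_{r\ge0}5e^{-8\cdot2^ru}\le10e^{-8u}\qquad(u_0\le u\le\Lambda).\tag{12}$$
Recall that $F(0)\le\Delta=\epsilon_0e^\Lambda$. Lemma 10 gives
$$\mathbb E[F(\hat x)^2\mid x]\le\begin{cases}F(x)^2+4\epsilon_0^2,&J(x)\le\Lambda,\\ 257e^{4\Lambda}\epsilon_0^2,&J(x)>\Lambda.\end{cases}$$
Integrating with the help of (12), we obtain
$$\frac{\mathbb EF(\hat x)^2}{\epsilon_0^2}\le e^{2u_0}+\int_{u_0}^\Lambda20e^{-6u}\,\mathrm du+4+2570e^{-4\Lambda}\le4e^{2u_0}.$$
Thus $\mathbb EF(\hat x)^2\le\epsilon^2$, and so $\mathbb EF(\hat x)\le\epsilon$. Together with Theorem 1, this proves $\mathsf N=\Theta(\mathcal K)$. $\square$

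### A.14 Proof of Corollary 1

Here
$$\kappa(t)^2\ln\frac{et}\epsilon=R_\epsilon^2M_0^2\,\frac{\ln(et/\epsilon)}{t^2}+R_\epsilon^2M_1^2\ln\frac{et}\epsilon.$$
On $[\epsilon,\Delta]$, the first term is largest at $\epsilon$ and the second at $\Delta$. The maximum of their sum is within a factor of two of the sum of their maxima. This proves the first claim.

For the second, $\Phi(t)=M_1^{-1}\operatorname{arsinh}(M_1t/M_0)$. The assumptions give $R/2\le R_\epsilon\le R$ and $\Delta=(M_0/M_1)\sinh(RM_1)\ge2\epsilon$. Put $z=M_0/(M_1\epsilon)\ge1$. Then $\ln(e\Delta/\epsilon)=\Theta(RM_1+\ln z)$. The contribution of $\ln z$ is absorbed, because $[RM_1]^2\ln z\le[RM_1]^2z^2=[RM_0/\epsilon]^2$. $\square$
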